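# A SHORT CONVERGENCE PROOF FOR THE BOSE–BOSE ALGORITHM

Claude

*Autonomous unpublished manuscript*

THIS NOTE SIMPLIFIES the proof of the theorem of Bose and Bose [1] that their parametric linear programming (LP) algorithm converges to the maximal expansion factor of a von Neumann model in which every activity needs some input. The argument turns on one observation: *the maximal factor always lies between a trial factor and the value of the LP problem for that trial.* An iteration amounts to intersecting the current interval with the segment joining these two numbers. The intersection retains the maximal factor and, since the trial is made at the midpoint, is at most half as long. No result of [1] is assumed.

We first fix the model. Let $A$ and $B$ be non-negative $m \times n$ matrices of inputs and outputs, where $A$ has no zero column.[^1] Let $e$ be any positive row $n$-vector, for instance $(1, \ldots, 1)$. The column sums of $A$ are positive, so adding the rows of $Ay \leqslant Bz$ gives a constant $M$ such that

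(1) $\qquad ey \leqslant M\,ez \quad$ whenever $y, z \geqslant 0$ and $Ay \leqslant Bz$.

A balanced growth path is a pair $(\alpha, x) \geqslant 0$ satisfying

(2) $\qquad \alpha Ax \leqslant Bx, \quad ex = 1.$

These pairs form a non-empty compact set, because $\alpha = 0$ is allowed and (1) gives $\alpha \leqslant M$. Fix one, $(\alpha^*, x^*)$, with the largest $\alpha$. The number to be computed is $\alpha^*$.

For $\alpha \geqslant 0$, the LP problem $P_\alpha$ of [1] is to maximize $ey$ over the pairs of $n$-vectors $(z, y)$ with

(3) $\qquad z \geqslant 0, \quad ez \leqslant 1, \quad \alpha z \leqslant y, \quad Ay \leqslant Bz.$

Its value, $V(\alpha)$, lies in $[0, M]$, by (1) and the feasibility of $(0, 0)$.

LEMMA: *If $0 \leqslant \alpha \leqslant \alpha^*$, then $V(\alpha) \geqslant \alpha^*$. If $\alpha > \alpha^*$, then $V(\alpha) = 0$.*

PROOF: In the first case $(x^*, \alpha^* x^*)$ satisfies (3) and has value $\alpha^*$. In the second, (3) gives $\alpha Az \leqslant Ay \leqslant Bz$, so $z = 0$ by the maximality of $\alpha^*$, and then $ey = 0$ by (1). *Q.E.D.*

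The algorithm of [1] starts from any $\alpha_0 \geqslant 0$ with $V(\alpha_0) > 0$ and from the interval $J_0 = [\alpha_0, V(\alpha_0)]$. For $k \geqslant 1$, it takes $\alpha_k$ to be the midpoint of $J_{k-1} = [L_{k-1}, U_{k-1}]$ and sets

(4) $$J_k = \begin{cases} [\alpha_k,\ \min\{V(\alpha_k), U_{k-1}\}] & \text{if } V(\alpha_k) > 0, \\ [L_{k-1},\ \alpha_k] & \text{if } V(\alpha_k) = 0. \end{cases}$$

THEOREM: *Let $A$ and $B$ be non-negative, with no zero column in $A$, and let $\alpha_0 \geqslant 0$ have $V(\alpha_0) > 0$. Then $\alpha_k \to \alpha^*$. More precisely, for every $k \geqslant 0$,*

(5) $\qquad |\alpha_k - \alpha^*| \leqslant 2^{-k}\,(V(\alpha_0) - \alpha_0).$

PROOF: Let $S(\alpha)$ be the closed segment joining $\alpha$ to $V(\alpha)$. By the lemma it contains $\alpha^*$, and it is $[\alpha, V(\alpha)]$ or $[0, \alpha]$ according as $V(\alpha)$ is positive or zero. Thus $J_0 = S(\alpha_0)$ and, inductively from (4),

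$$J_k = J_{k-1} \cap S(\alpha_k) \ni \alpha^*.$$

One end of $S(\alpha_k)$ is the midpoint of $J_{k-1}$, so $J_k$ is at most half as long as $J_{k-1}$. As $\alpha^*$ is within half the length of each interval from its midpoint, (5) follows. *Q.E.D.*

We now compare this argument with that of [1], the only earlier proof of the theorem known to us.[^2] That proof is itself short, and the debt to it is plain. For $\alpha^* > 0$ our lemma has the same content as the lemma of Bose and Bose, our feasible point is one of theirs, and (5) is implicit in their halving inequality. The gain lies in the steps that disappear.

Bose and Bose divide cases by the sign of $V(\alpha)$. They (i) show that $V$ is monotone; (ii) take an optimal solution of $P_\alpha$ and argue that $ez \leqslant 1$ binds there when $V(\alpha) > 0$; (iii) prove the intermediate bound $V(\alpha) \geqslant \alpha$ for $\alpha \leqslant \alpha^*$, which they then strengthen by (i); and (iv) settle the case $V(\alpha) = 0$ by appeal to the known result $\alpha^* > 0$. None of these four steps is needed when cases are divided by the position of $\alpha$. Up to $\alpha^*$, one and the same point is feasible in every problem. Beyond $\alpha^*$, only the origin is feasible. In addition, their two recursions for the lower and upper bounds, each with two branches, become a single intersection.

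The remaining ideas also have precedents. Bisection for von Neumann expansion factors appears in Hamburger, Thompson, and Weil [3], who test each trial factor by solving a matrix game. Friedland [2, Section 4] applies bisection to the closely related Collatz–Wielandt quotients, and his Lemma 2.2 is an instance of the standard column-sum estimate (1). Intersecting the current interval with an enclosure lying on one side of its midpoint is the mechanism of Moore's interval Newton method [4]. Our point is that rule (4) already has this form.

The short proof loses nothing in the estimate, for (5) can hold with equality. Take $m = n = 2$ and $e = (1, 1)$, let $A$ be the identity, and let both rows of $B$ be $(1, 0)$. Then $\alpha^* = 1$, and $V(\alpha) = 2$ for $0 \leqslant \alpha \leqslant 1$, attained at $z = (1, 0)'$, $y = (1, 1)'$. From $\alpha_0 = 0$ the algorithm produces $J_0 = [0, 2]$, $J_1 = [1, 2]$, and $\alpha_k = 1 + 2^{1-k}$ for all $k \geqslant 2$.

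Finally, the application to prices given in [1] carries over when $B$ also has no zero row. The interest factor is the least $\beta$ for which $pB \leqslant \beta pA$ has a non-zero solution $p \geqslant 0$. Any admissible $\beta$ is then positive, so the inequality can be transposed and written as $(1/\beta)B'p' \leqslant A'p'$. By the theorem, the algorithm run with input matrix $B'$ and output matrix $A'$ converges to the reciprocal of the interest factor.

[^1]: In [1] it is assumed as well that $B$ has no zero row. This ensures that $\alpha_0 = 0$ is an admissible start: a positive $z$ with $ez = 1$ then has $Bz$ positive, so a small positive $y$ is feasible and $V(0) > 0$. The convergence proof does not use the assumption. If it fails and $V(0) = 0$, the lemma gives $\alpha^* = 0$, and there is nothing to compute.

[^2]: A one-page comment by Weil [5] directly follows [1] in the same issue. We have not seen its text.
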